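# Monotonicity in place of smoothness: the exact condition for efficient causal inference with continuous instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust methods for a continuous instrument divide by its conditional density, and their guarantees require that this density be estimated well. We determine what is actually needed to estimate projections of the local instrumental variable curve efficiently. Suppose the instrument density is $\alpha$-smooth, and the treatment and outcome regressions are $\beta$-smooth, in $d$ covariates with an arbitrary distribution. Assume no smoothness in the instrument. We prove that, under the monotonicity assumption that identifies the curve, efficient estimation is possible if and only if $2\alpha+\beta>d$. This is so even though the instrument density has no uniformly consistent estimator. If the regressions are also $\kappa$-smooth in the instrument, the exact condition becomes $2(\alpha+\beta)>d+\beta/\kappa$. Our estimator replaces density estimation by calibration on a sequence of scales. It also recovers the curve itself at the oracle minimax rate, under a condition that is sharp when $\beta$ is not too small.

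## 1 Introduction

Many instrumental variables (IVs), such as distances and prices, are continuous. Under monotonicity, each unit has a latent threshold that the instrument must pass for it to take treatment (Vytlacil 2002). The average effect at each threshold forms the local IV (LIV) curve (Heckman and Vytlacil 1999). Kennedy, Lorch and Small (2019) derived the efficient influence function for projections of a marginal LIV curve. Their estimator is efficient when the error in the instrument density, times the error in the treatment and outcome regressions, is $o_P(n^{-1/2})$. Zeng et al. (2025) estimated the curve nonparametrically under related product conditions.

These results leave open when efficient inference is possible at all. The instrument density is the main obstacle: a travel time inherits the irregularities of geography, and its density need not be smooth in any sense. Existing theory offers two ways around this.

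First, balancing weights avoid the density, but require a Donsker class for the regression (Hirshberg and Wager 2021). For regressions that are $\beta$-smooth in $d$ covariates and Lipschitz in the instrument, this means $\beta>d$.

Second, higher-order and double cross-fit estimators replace the product of estimation errors by a product of approximation errors (Robins et al. 2008; Newey and Robins 2018; Bonvini and Kennedy 2022; McClean et al. 2024). With a binary exposure this reaches the optimal threshold $2(\alpha+\beta)>d$ of Robins et al. (2009), where $\alpha$ is the smoothness of the propensity score. But a density with no smoothness in the instrument cannot be approximated uniformly, so these bounds again require $\beta>d$. Neither approach gains anything from smoothness of the instrument density in the covariates.

In this paper we show that the exact condition is
$$2\alpha+\beta>d .$$
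Relative to the binary case, a continuous instrument therefore costs half of the regression smoothness and none of the propensity smoothness. If $\alpha\ge d/2$, any $\beta>0$ suffices. Efficient inference is then possible although one nuisance function cannot be estimated uniformly and the others can be estimated only at arbitrarily slow rates. We also find the exact condition when the regressions are smooth in the instrument, give uniformly valid confidence intervals, and treat the LIV curve itself.

The main new tool is a weight calibrated from fine to coarse scales of the instrument, using nearer neighbors in the covariates as the scale coarsens. Several ingredients are borrowed. Trading resolution between coordinates is the idea behind sparse grids (Bungartz and Griebel 2004) and multilevel Monte Carlo (Giles 2008). Expanding an inverse over independent observations comes from Robins et al. (2008), and undersmoothing on separate folds from Newey and Robins (2018). Our pruning of high-leverage points follows Dunagan and Vempala (2004). Lewbel and Schennach (2007) avoided inverse density estimation by using spacings. Our lower bounds adapt the mixtures of Robins et al. (2009), localized as in Kennedy et al. (2024), to the latent threshold model.

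## 2 Preliminaries

### 2.1 Data & Notation

The data are $n$ independent copies of $O=(X,Z,A,Y)$, with covariates $X\in[0,1]^d$, instrument $Z$, binary treatment $A$ and outcome $Y$. The law of $X$ is unrestricted and may be discrete or singular. A possibly empty subvector $V$ of $X$ holds the effect modifiers. The instrument values of interest are $\mathcal T=[0,1]$. We write $\pi(z\mid x)$ for the conditional density of $Z$, and $\lambda$ and $\mu$ for the regressions of $A$ and $Y$ on $(X,Z)$. Sample averages are denoted by $\mathbb P_n$.

The Hölder ball $H^s(M)$ contains the functions whose derivatives of order less than $s$ are bounded by $M$, with those of order $\lceil s\rceil-1$ Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. We fix $\alpha,\beta>0$, $\kappa\ge1$ and $M\ge2$.

### 2.2 Monotonicity & Smoothness

**Assumption 1 (Latent Threshold).** $A=1(Z\ge T)$ and $Y=Y^A$, where $T\in[-\infty,\infty]$, $|Y^0|,|Y^1|\le1$, and $(T,Y^0,Y^1)$ is independent of $Z$ given $X$.

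**Assumption 2 (Positivity).** $1/M\le\pi(z\mid x)\le M$ for all $x$ and all $z\in\mathcal T$.

**Assumption 3 (Covariate Smoothness).** For each $z\in\mathcal T$, $\pi(z\mid\cdot)\in H^\alpha(M)$ and $\lambda(\cdot,z),\mu(\cdot,z)\in H^\beta(M)$.

**Assumption 4 (Optional Instrument Smoothness).** If $\kappa>1$, then $\lambda(x,\cdot),\mu(x,\cdot)\in H^\kappa(M)$ for each $x$. If $\kappa=1$, nothing is assumed.

The case $\kappa=1$ is of most interest. By Assumption 1 we may take
$$\lambda(x,z)=P(T\le z\mid X=x),\qquad \mu(x,z)=E\{Y^0+(Y^1-Y^0)1(T\le z)\mid X=x\},$$
so both regressions have total variation at most 2 in $z$. This is the only regularity in $z$ that we use when $\kappa=1$.

*Remark 1.* No estimator of $\pi$ is uniformly consistent in $L_2$ under these assumptions. Split $\mathcal T$ into $n^2$ equal intervals, and let $\pi$ equal $1/2$ on one half of each and $3/2$ on the other, in independent random orders. The data say nothing about the intervals that contain no observation, and there are at least $n^2-n$ of these.

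### 2.3 Estimand & Identification

The LIV curve is $\gamma(t,v)=E(Y^1-Y^0\mid T=t,V=v)$. Its projection onto a working model $h(t,v)^\top\psi$, with weight $w\ge0$, is
$$\psi=Q^{-1}E\{(wh)(T,V)(Y^1-Y^0)\},\qquad Q=E\{(whh^\top)(T,V)\}.$$
We take $wh$ and $whh^\top$ to be Lipschitz in $t$, uniformly in $v$, and zero for $t\notin(0,1)$.

**Assumption 5 (Instrumentation).** The eigenvalues of $Q$ are at least $1/M$.

Let $\mathcal P$ be the set of laws of $O$ that satisfy Assumptions 1–5. Any Lipschitz $G$ that vanishes off $(0,1)$ satisfies $G(T)=-\int_{\mathcal T}G'(z)1(T\le z)\,dz$ and $\int G'=0$. Hence
$$Q=-E\int_{\mathcal T}\partial_z(whh^\top)\,\lambda\,dz,\qquad Q\psi=-E\int_{\mathcal T}\partial_z(wh)\,\mu\,dz. \tag{1}$$
This integration by parts is due to Kennedy et al. (2019). With $g_1=\partial_z(whh^\top)\psi$ and $g_2=\partial_z(wh)$, their nonparametric efficient influence function is
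$$\varphi_P(O)=Q^{-1}\left[\int_{\mathcal T}(g_1\lambda-g_2\mu)\,dz+1(Z\in\mathcal T)\,\frac{g_1(A-\lambda)-g_2(Y-\mu)}{\pi}\right].$$
We call $\hat\psi$ *efficient on $\mathcal P$* if
$$\hat\psi-\psi(P^{(n)})=\mathbb P_n\varphi_{P^{(n)}}+o_{P^{(n)}}(n^{-1/2})$$
whenever $P^{(n)}\in\mathcal P$ converges in total variation to a member of $\mathcal P$.

## 3 Main Results

### 3.1 The Efficiency Threshold

Define the effective dimension $D=d+\beta/\kappa$.

**Theorem 1.**

*(a) If $2(\alpha+\beta)>D$, the estimator of Section 3.2 is efficient on $\mathcal P$, and $\hat\psi-\psi=O_P(n^{-1/2})$ uniformly over $\mathcal P$.*

*(b) Let $V=\emptyset$, and let $M$ be large enough that the eigenvalues of $\frac12\int whh^\top dt$ are at least $1/M$. If $2(\alpha+\beta)\le D$, no estimator is efficient on $\mathcal P$. Moreover, for some $c>0$ and all large $n$,*
$$\inf_{\hat\psi}\sup_{P\in\mathcal P}P\left\{\|\hat\psi-\psi\|\ge c\,n^{-\frac{2(\alpha+\beta)}{D+2(\alpha+\beta)}}\right\}\ge\frac14. \tag{2}$$
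*This remains true if $X$ is known to be uniform, $\lambda$ is known, and $\pi(\cdot\mid x)\in H^{\alpha\kappa/\beta}(M)$ for all $x$.*

All proofs appear in the Supplementary Materials. When $\kappa=1$ the condition reads $2\alpha+\beta>d$, and (2) rules out root-$n$ rates when $2\alpha+\beta<d$.

The threshold has a simple interpretation. A bump in $\mu$ of width $r$ in the covariates can have height $r^\beta$. Bounded variation allows about $r^{-\beta}$ such bumps along the instrument, so each occupies volume $r^{d+\beta}$. The bumps become hard to detect once each holds about one observation, that is, at $r=n^{-1/(d+\beta)}$. Aligning them with bumps in $\pi$ shifts $\psi$ by $r^{\alpha+\beta}$, which is $o(n^{-1/2})$ exactly when $2\alpha+\beta>d$.

*Remark 2.* By part (b), smoothness of $\pi$ in the instrument up to order $\alpha\kappa/\beta$ does not move the threshold. When $\kappa\ge\beta$, the densities in our lower bound are jointly $\alpha$-smooth in $(x,z)$. The threshold is then also exact under smoothness assumptions of the type used by Zeng et al. (2025). In that model, multiplying the approximation errors of $n$-dimensional spaces leads to the condition $\alpha/(d+1)+\beta/D>1/2$, which is strictly stronger if $\kappa>\beta$.

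### 3.2 Proposed Method

By (1), it suffices to estimate functionals of the form
$$\theta=E\int_J g(X,z)\,\nu(X,z)\,dz .$$
Here $(U,\nu)$ is $(A,\lambda)$ or $(Y,\mu)$, the function $g$ is known with $|g|\le1$, and $J\subseteq\mathcal T$ is an interval of length $\delta\ge n^{-1/2}$. We obtain $\hat\psi$ by estimating each entry in (1), with $J=\mathcal T$, and solving for $\psi$.

We assume $\alpha+\beta<d$. Otherwise we first shrink $\alpha$ and $\beta$ by a common factor so that their sum is just below $d$. This enlarges the Hölder classes, up to their radii. The reduced indices satisfy $2(\alpha+\beta)>D$, because that inequality is strict when $\alpha+\beta=d$.

Split $J$ into $\lceil\delta n^{\beta/(\kappa D)}\rceil$ intervals of equal length $u_0$. Halving gives intervals of length $u_l=2^{-l}u_0$ at level $l$, and we stop at the first $L$ with $u_L\le n^{-2/3}$. Let $\mathcal W_l$ be the functions that are polynomials of degree less than $\kappa$ on each level-$l$ interval and zero off $J$. Let $\Pi_l$ be the $L_2(J)$ projection onto $\mathcal W_l$, with kernel $K_l$. Put
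$$N=\exp(\sqrt{\log n}),\qquad k_l=N/u_l,\qquad n_l=\lceil C_0k_l\log n\rceil,$$
where $C_0$ is a large constant.

For a set $G$ of units, let $S_G\subseteq\mathbb R^G$ consist of the polynomials of degree less than $\max(\alpha,\beta)$, evaluated at the integer vectors $\lfloor nX_i\rfloor$. *Leverages* are the diagonal entries of the orthogonal projection onto $S_G$.

1. **Grouping.** Do the following separately for each level $l$. Visit the dyadic cubes of $[0,1]^d$ with side at least $n^{-1/d}$, from smallest to largest. While the current cube holds at least $n_l$ ungrouped units, select $n_l$ of them. Remove one unit at a time whose leverage in the current selection exceeds $1/k_l$, until there is none. The survivors form a group, and the removed units remain ungrouped.

   Let $R_{il}$ be the largest side of a cube in which unit $i$ was grouped at levels $0,\dots,l$. Set $R_{il}=2$ if it was left ungrouped at any of these levels. Call $i$ *active* at level $l$ if $R_{il}\le1/N$.

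2. **Splitting.** Let $m_0=\lceil M^2\log n\rceil$. Independently assign each unit to a regression fold or to one of $(L+1)m_0$ calibration folds, with probability $p_n=(\log n)^{-3}$ each. The remaining units form the evaluation fold $\mathcal E$.

3. **Calibration.** Start from $\hat\omega_i=0$ for $i\in\mathcal E$. For $l=L,L-1,\dots,0$, perform $m_0$ steps, each with a new calibration fold $F$. In each step, update every active $i\in\mathcal E$ by
$$\hat\omega_i\leftarrow\hat\omega_i+\frac1M\Big\{\Pi_l\,g(X_i,\cdot)-\sum_{j\in G\cap F}a_{ij}\,\hat\omega_i(Z_j)K_l(\cdot,Z_j)\Big\}. \tag{3}$$
Here $G$ is the level-$l$ group of $i$, and the $a_{ij}$ are the weights of the prediction at $i$ from a least squares fit of $S_G$ on $G\cap F$.

4. **Regression.** In each level-0 group $G$, use the regression fold to fit $U$ by least squares in $S_G\otimes\mathcal W_0$. Let $\hat\nu_i\in\mathcal W_0$ be the fitted function for unit $i$, with $\hat\nu_i=0$ if $i$ is ungrouped.

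5. **Estimation.** Let $\hat\theta$ be the average over $i\in\mathcal E$ of
$$\hat f_i=\int_Jg(X_i,z)\hat\nu_i(z)\,dz+\hat\omega_i(Z_i)\{U_i-\hat\nu_i(Z_i)\}.$$

If a required inverse does not exist, the estimate is set to zero.

For $\kappa=1$, update (3) raises the weight on an interval when the weighted count of nearby units in that interval falls short of its target. Short intervals need many neighbors and are balanced less accurately. This is affordable, because a function of bounded variation has little mass at fine scales. Long intervals are treated last, with the nearest neighbors, and are balanced most accurately.

### 3.3 Asymptotic Theory

We use regularity in the instrument only through the bound
$$\int_J|(I-\Pi_l)\nu(x,\cdot)|\,dz\le C\delta u_l^\kappa\quad\text{for all }x\text{ and }l. \tag{4}$$
For $\kappa=1$ and $J=\mathcal T$, this follows by summing the oscillations of $\nu(x,\cdot)$ over the intervals. For general $J$ it holds whenever $\nu(x,\cdot)\in H^\kappa(2M)$.

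Let $\omega^*(x,\cdot)\in\mathcal W_L$ solve $\Pi_L(\omega^*\pi-g)=0$, and define
$$f(O)=\int_Jg(X,z)\nu(X,z)\,dz+\omega^*(X,Z)\{U-\nu(X,Z)\}.$$

**Theorem 2.** *Suppose Assumptions 1–3 and (4) hold, and $\alpha+\beta<d$. Then $f$ is bounded, $Ef=\theta$ and $Ef^2\le C\delta$. For every $\epsilon>0$,*
$$\hat\theta=\mathbb P_nf+o_P\Big[\sqrt{\delta/n}+\delta n^\epsilon\big\{n^{-(\alpha+\beta)/D}+(n\delta)^{-(\alpha+\beta)/d}\big\}\Big],$$
*and $|\mathcal E|^{-1}\sum_{i\in\mathcal E}\{\hat f_i-f(O_i)\}^2=o_P(\delta)$. All statements are uniform in $P$, $J$ and $g$.*

The last conclusion justifies the usual standard errors. Suppose $2(\alpha+\beta)>D$, and apply the delta method with the sample covariance of the $\hat f_i$ across the entries of (1). Since $f$ is bounded, the Lindeberg theorem applies. Wald intervals for a coordinate of $\psi$ thus have asymptotically exact coverage along every sequence in $\mathcal P$ whose linearized variance stays away from zero. This includes sequences along which $\pi$ oscillates too quickly to be estimated.

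### 3.4 Estimating the Curve

Now let $V=\emptyset$, and fix $t_0\in(0,1)$ and $s>0$. Let $\mathcal P_s$ contain the laws that satisfy Assumptions 1–4 and, on $\mathcal T$, the following three conditions: $T$ has conditional density at most $M$ given $X$, it has marginal density at least $1/M$, and $\gamma\in H^s(M)$. For $\kappa=1$ these densities need not be continuous.

**Theorem 3.** *Let $\kappa\le s+1$ and $D_s=D(2s+2)/(2s+3)$.*

*(a) If $2(\alpha+\beta)>\max(d,D_s)$, the minimax rate in probability for $\gamma(t_0)$ over $\mathcal P_s$ is $n^{-s/(2s+3)}$. This rate cannot be improved even if $\pi$, $\lambda$ and the law of $X$ are known.*

*(b) If $2(\alpha+\beta)<D_s$, the minimax rate is no faster than*
$$n^{-2s/\{2s+3+(s+1)D/(\alpha+\beta)\}},$$
*which is polynomially slower.*

So $D_s$ is the exact threshold for the oracle rate whenever $D_s\ge d$, that is, whenever $\beta\ge\kappa d/(2s+2)$.

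## 4 Discussion

Monotonicity is usually adopted for identification alone. We have shown that it also supplies enough regularity in the instrument for efficient estimation, and we have found exactly how much covariate smoothness is then required. With 16 covariates, as in the application of Kennedy et al. (2019), the requirement $\beta>16$ is replaced by $\alpha=\beta>16/3$, or by $\alpha\ge8$ with any $\beta>0$.

The proof of Theorem 2 uses Assumption 1 only through boundedness and (4). It therefore also covers known stochastic interventions on an exposure with a monotone dose-response. It likewise covers smooth functionals of current status data with covariate-dependent monitoring (van der Laan and Robins 1998), since $(X,Z,A)$ has that structure.

Some questions remain open. Below the threshold, our upper bound $n^{-(\alpha+\beta)/D+\epsilon}$ does not match (2). The exact rate there may depend on the covariate distribution, as it does for conditional effects (Hou and Li 2026). Theorem 3 does not decide the range $D_s\le2(\alpha+\beta)\le\max(d,D_s)$. Finally, our estimator uses the smoothness indices and carries large logarithmic factors, and we make no claim about its finite-sample performance.

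## 5 References

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numer.* 13, 147–269.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68, 335–373.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Heckman, J. J. and Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *PNAS* 96, 4730–4734.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

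Kennedy, E. H., Lorch, S. A. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *J. R. Stat. Soc. B* 81, 121–143.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. *J. Econometrics* 136, 189–211.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. W. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. W. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

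Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

van der Laan, M. J. and Robins, J. M. (1998). Locally efficient estimation with current status data and time-dependent covariates. *J. Amer. Statist. Assoc.* 93, 693–701.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70, 331–341.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H. and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

---

# Supplementary Materials

Constants $C$ do not depend on $n$, $P$, $J$ or $g$, and $n$ is taken large. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. Every positive power of $N$ dominates such factors and is $o(n^\epsilon)$ for each $\epsilon>0$.

A subscript $i$ on $\pi$, $\nu$ or $g$ denotes the function of $z$ obtained at $x=X_i$. Norms and inner products of such functions use Lebesgue measure on $J$. The kernel $K_l$ is bounded by $C/u_l$ and vanishes unless its arguments share an interval. So $\Pi_l$ has norm at most $C$ on $L_1$ and on $L_\infty$.

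We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\varrho$, and let $ES$ have spectrum in $[\tau,\tau']$. Then $S$ has spectrum in $[\tau/2,2\tau']$ with probability at least $1-2pe^{-\tau/(8\varrho)}$.

## S1 Properties of the groups

Put $r_l=(k_l/n)^{1/d}$. We have $u_0\asymp\min\{\delta,n^{-\beta/(\kappa D)}\}$ and $\beta/(\kappa D)<1/2$. It follows that
$$r_0\asymp N^{1/d}\max\{n^{-1/D},(n\delta)^{-1/d}\},\qquad u_0^\kappa\le Cr_0^\beta,\qquad r_0^d\le r_L^d\le2Nn^{-1/3}. \tag{5}$$

**Lemma 1.** *For $C_0$ large, the grouping step terminates for any $X_1,\dots,X_n$. Level-$l$ groups have size $\lesssim k_l$, and for fixed $0<a<d$,*
$$n^{-1}\sum_iR_{il}^a\lesssim r_l^a. \tag{6}$$

*Proof.* Form the Gram matrix of the monomials in $\lfloor nX_i\rfloor$ over the selected units. It has integer entries. The product of its nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial, so it lies in $[1,n^C]$.

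Removing a unit with leverage $\ell<1$ preserves the rank and multiplies this product by $1-\ell\le e^{-1/k_l}$. Removing a unit with leverage 1 lowers the rank. The rank is bounded, so at most $Ck_l\log n<n_l$ units are removed. Each round therefore produces a nonempty group, of size at most $n_l$.

After the cubes of side $r$ have been visited, at most $n_lr^{-d}$ units remain ungrouped. Summing over levels gives $\#\{i:R_{il}>r\}\lesssim k_lr^{-d}$ for $0<r\le2$; below the smallest side this bound is trivial. Integrating this tail bound gives (6). ∎

For a level-$l$ group $G$, let $e_i^\top$, $i\in G$, be the rows of a matrix whose columns are an orthonormal basis of $S_G$. Then $\sum_Ge_ie_i^\top=I$ and $\|e_i\|^2\le1/k_l\le1/N$.

By the Chernoff inequality and a union bound, with probability $1-o(1)$ the matrix $\sum_{j\in G\cap F}e_je_j^\top$ has spectrum in $[p_n/2,2p_n]$ for every group $G$ and every training fold $F$. Also $|\mathcal E|/n\to1$ in probability. **Until the last paragraph of Section S4 we condition on all covariates and fold labels**, and assume these spectral bounds and $|\mathcal E|\ge n/2$. The pairs $(Z_i,U_i)$ remain independent.

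The weights $a_{ij}=e_i^\top(\sum_{j'\in G\cap F}e_{j'}e_{j'}^\top)^{-1}e_j$ satisfy
$$|a_{ij}|\lesssim1/k_l,\qquad\sum_j|a_{ij}|\lesssim1,\qquad\sum_i|a_{ij}|\lesssim1. \tag{7}$$
Let $G$ be formed in a cube of side $R$, and let $\phi\in H^a(C)$ with $a\in\{\alpha,\beta\}$. Evaluate a Taylor polynomial of $\phi$ at the points $\lfloor nX_i\rfloor/n$. This shows that $\{\phi(X_i)\}_{i\in G}$ is uniformly within $C(R^a+1/n)\le CR^a$ of an element of $S_G$. The weights reproduce $S_G$, so
$$\Big|\sum_ja_{ij}\phi(X_j)-\phi(X_i)\Big|\lesssim R^a. \tag{8}$$
The same bound holds for the weights $e_i^\top e_j$, summed over all of $G$.

## S2 Analysis of the calibration step

**Lemma 2.** *For $i\in\mathcal E$ there are nonrandom $\bar\omega_i\in\mathcal W_L$, and functions $\tilde\omega_i$ determined by the calibration folds, with the following properties. Write $\rho_i=\bar\omega_i\pi_i-g_i$.*

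*(a) $\|\bar\omega_i\|_\infty\le C$, and $\|\Pi_l\rho_i\|_\infty\lesssim(NR_{il})^\alpha$ for $0\le l\le L$.*

*(b) With probability $1-o(1)$, $\hat\omega_i=\bar\omega_i+\tilde\omega_i$ and $\|\tilde\omega_i\|_\infty\lesssim N^{-1/2}$ for all $i$.*

*(c) For any nonrandom $\phi_i\in L_2(J)$, $E(\sum_i\langle\tilde\omega_i,\phi_i\rangle)^2\lesssim\sum_i\|\phi_i\|_2^2$.*

*Proof.* Fix $i$. If it is never active, take $\bar\omega_i=\tilde\omega_i=0$; then (a) holds because $NR_{il}>1$. Otherwise it is active from some step to the end, since $R_{il}$ is nondecreasing in $l$. Index these steps by $m$, and let $l=l(m)$ be the level of step $m$.

Put $\Delta_m=\sum_ja_{ij}\pi_j-\pi_i$ and $\epsilon_m=\|\Delta_m\|_\infty$. By (8), $\epsilon_m\lesssim R_{il}^\alpha\le N^{-\alpha}$. There are $O(\log^2n)$ steps, so $\sum_m\epsilon_m=o(1)$. Averaging (3) over the new fold gives the recursion
$$\omega_{m+1}=\omega_m-M^{-1}\Pi_l(\omega_m\pi_i-g_i+\omega_m\Delta_m). \tag{9}$$

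*Stability.* Run (9) from any step, with any bounded starting function and any bounded $g_i$. Let $|\phi|_l$ be the largest root mean square of $\phi$ over the level-$l$ intervals. On $\mathcal W_l$ this norm is equivalent to the supremum norm, uniformly in $l$. Put
$$y_m=|\Pi_l(\omega_m\pi_i-g_i)|_l,\qquad B=\max_m\|\omega_m\|_\infty .$$
On the polynomials of each interval, $\phi\mapsto\Pi_l(\pi_i\phi)$ is symmetric with spectrum in $[1/M,M]$. Hence
$$|\Pi_l(\omega_{m+1}\pi_i-g_i)|_l\le(1-M^{-2})y_m+B\epsilon_m. \tag{10}$$
The left side bounds $y_{m+1}$ even when the level changes, because $|\Pi_{l-1}\phi|_{l-1}\le|\Pi_l\phi|_l$. Also $\|\omega_{m+1}-\omega_m\|_\infty\le C(y_m+B\epsilon_m)$. Summing the geometric recursion from any step $m'$ gives
$$\sum_{m\ge m'}\|\omega_{m+1}-\omega_m\|_\infty\le C\Big(y_{m'}+B\sum_{m\ge m'}\epsilon_m\Big). \tag{11}$$
Take $m'$ to be the starting step and absorb the term $o(1)B$. This yields
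$$B\le C(\|\omega_{\rm start}\|_\infty+\|g_i\|_\infty). \tag{12}$$

*Part (a).* Let $\bar\omega_i$ be the final value of (9), started from zero at the first active step. By (12), all iterates are bounded by a constant $B_0$.

Suppose $i$ is active at level $l$. After the $m_0$ steps at that level, the left side of (10) is $\lesssim n^{-1}+R_{il}^\alpha\lesssim R_{il}^\alpha$. By (11), all later steps together change the function by $\lesssim R_{il}^\alpha$. So $\|\Pi_l\rho_i\|_\infty\lesssim R_{il}^\alpha$. If $i$ is inactive at level $l$, the claim follows from $\|\rho_i\|_\infty\le C$ and $NR_{il}>1$.

*Part (b).* The linear part of (9) is the map $\phi\mapsto\phi-M^{-1}\Pi_l\{(\pi_i+\Delta_m)\phi\}$. By (12) with $g_i=0$, any product of consecutive such maps has norm at most $C$ on $L_\infty$.

The same is true on $L_2$. Indeed, $\phi\mapsto M^{-1}\Pi_l(\pi_i\phi)$ is self-adjoint on $L_2(\pi_i\,dz)$ with spectrum in $[0,1]$, so each factor has norm at most $1+C\epsilon_m$ on that space. Let $\mathcal L_{im}$ be the product over the steps after $m$.

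The actual update (3) is (9), applied to the current value $\hat\omega_{im}$, plus the noise
$$\xi_{im}=-M^{-1}\sum_ja_{ij}\{\hat\omega_{im}(Z_j)K_l(\cdot,Z_j)-\Pi_l(\hat\omega_{im}\pi_j)\}.$$
Set $\xi'_{im}=\xi_{im}1(\|\hat\omega_{im}\|_\infty\le B_0+1)$ and $\tilde\omega_i=\sum_m\mathcal L_{im}\xi'_{im}$.

Given the earlier folds, $\xi'_{im}(z)$ is a sum of independent centered terms. By (7), each term is $\lesssim1/(k_lu_l)=1/N$, and the total variance is $\lesssim\sum_ja_{ij}^2/u_l\lesssim1/N$. Apply Bernstein's inequality at $\lceil\kappa\rceil$ equally spaced points in each interval, and take a union bound. With probability $1-o(1)$, this gives $\|\xi'_{im}\|_\infty\lesssim N^{-1/2}$ for all $i$ and $m$.

On that event, induction on $m$ and the $L_\infty$ bound on products show that $\hat\omega_{im}$ stays within $\lesssim N^{-1/2}$ of the nonrandom iterate. The truncation is therefore never used, which proves (b).

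*Part (c).* The sums $\sum_i\langle\xi'_{im},\mathcal L_{im}^*\phi_i\rangle$, taken over the units active at step $m$, are martingale differences in $m$. By independence across $j$ and Cauchy–Schwarz in $i$, each has conditional variance at most
$$C\sum_j\Big(\sum_i|a_{ij}|\Big)\sum_i|a_{ij}|\,\|\Pi_l\mathcal L_{im}^*\phi_i\|_2^2\lesssim\sum_i\|\phi_i\|_2^2 .$$
Summing over the $O(\log^2n)$ steps completes the proof. ∎

## S3 Analysis of the regression step

**Lemma 3.** *There is an event $\Omega$ of probability $1-o(1)$, determined by the instruments in the regression fold, on which $\hat\nu_i=\sum_jb_{ij}U_j$. The functions $b_{ij}\in\mathcal W_0$ depend only on those instruments and satisfy $\|b_{ij}\|_1\lesssim1/k_0$. They vanish unless $Z_j\in J$ and $i,j$ share a level-0 group. With $\bar\nu_i=\sum_jb_{ij}\nu_j(Z_j)$,*
$$E1_\Omega\|\bar\nu_i-\nu_i\|_1\lesssim\delta(R_{i0}^\beta+u_0^\kappa),\qquad E1_\Omega\|\hat\nu_i-\nu_i\|_2^2\lesssim\delta(R_{i0}^\beta+u_0^\kappa+N^{-1}).$$

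*Proof.* The claims are trivial for ungrouped units, where $R_{i0}=2$. Fix a group $G$ and a level-0 interval $I$, and let $p_I$ be an orthonormal polynomial basis on $I$, extended by zero.

The regressors $e_j\otimes p_I(Z_j)$ have squared norm at most $C/(k_0u_0)=C/N$. Their expected Gram matrix has spectrum in $[p_n/(2M),2Mp_n]$. Let $\Omega$ be the event that all these Gram matrices have spectrum in $[p_n/(4M),4Mp_n]$. It has probability $1-o(1)$ by the Chernoff inequality.

On $\Omega$ we have $|b_{ij}|\lesssim1/N$, and $b_{ij}$ is supported on the interval containing $Z_j$. So $\|b_{ij}\|_1\lesssim1/k_0$. The constant function 1 on $G\times I$ has squared coefficient norm $|G|u_0$. The upper spectral bound therefore shows that $\lesssim N$ observations enter each fit. Hence
$$\sum_j|b_{ij}(z)|\lesssim1,\qquad\sum_jb_{ij}(z)^2\lesssim1/N. \tag{13}$$

For $j\in G$ let $\sigma_j=\Pi_0\sum_{j'\in G}(e_j^\top e_{j'})\nu_{j'}$. This family lies in $S_G\otimes\mathcal W_0$, so least squares reproduces it. By (4) and (8), $\|\sigma_j-\nu_j\|_1\lesssim\delta(R_{i0}^\beta+u_0^\kappa)$ for all $i,j\in G$. On $\Omega$,
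$$\|\bar\nu_i-\sigma_i\|_1\lesssim k_0^{-1}\sum_{j\in G}1(Z_j\in J)\,|\nu_j-\sigma_j|(Z_j).$$
Taking expectations, with $\pi_j\le M$ and $|G|\lesssim k_0$, gives the first bound.

By (13), $\|\bar\nu_i-\nu_i\|_\infty\lesssim1$, and $\hat\nu_i(z)$ has variance $\lesssim1/N$ given the instruments. The second bound follows from the first. ∎

## S4 Proof of Theorem 2

On $\mathcal W_L$, the map $\phi\mapsto\Pi_L(\pi_i\phi)$ has an inverse bounded in the supremum norm. So $\omega^*$ is bounded, which gives the stated properties of $f$. Since $\Pi_L\{\pi_i(\bar\omega_i-\omega_i^*)\}=\Pi_L\rho_i$, we also have $\|\bar\omega_i-\omega^*_i\|_\infty\le C\|\Pi_L\rho_i\|_\infty\le C$.

Write $\operatorname{av}$ for the average over $i\in\mathcal E$. Lemmas 1–3 and (5) give
$$\operatorname{av}\|\hat\omega_i-\omega_i^*\|_\infty^2=o_P(1),\qquad E1_\Omega\operatorname{av}\|\hat\nu_i-\nu_i\|_2^2\lesssim\delta/N. \tag{14}$$

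Given the training folds, the variables $\hat f_i-f(O_i)$ are independent, with means $\langle\hat\omega_i\pi_i-g_i,\nu_i-\hat\nu_i\rangle$. On the event in Lemma 2(b), their second moments are at most
$$C\big(\|\hat\nu_i-\nu_i\|_2^2+\delta\|\hat\omega_i-\omega_i^*\|_\infty^2\big).$$
By (14) these average to $o_P(\delta)$, which proves the last claim of the theorem. Chebyshev's inequality then gives
$$\hat\theta-\operatorname{av}f(O_i)=T_1+T_2+T_3+o_P(\sqrt{\delta/n}),$$
where
$$T_1=\operatorname{av}\langle\tilde\omega_i,\pi_i(\nu_i-\hat\nu_i)\rangle,\qquad T_2=\operatorname{av}\langle\rho_i,\bar\nu_i-\hat\nu_i\rangle,\qquad T_3=\operatorname{av}\langle\rho_i,\nu_i-\bar\nu_i\rangle .$$

For $T_1$, condition on the regression fold and apply Lemma 2(c) and (14). This gives $E1_\Omega T_1^2\lesssim\delta/(nN)=o(\delta/n)$.

For $T_2$, write
$$T_2=-|\mathcal E|^{-1}\sum_j\{U_j-\nu_j(Z_j)\}\sum_i\langle\Pi_0\rho_i,b_{ij}\rangle .$$
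The residuals are independent and centered given the instruments. The squared inner sum is $\lesssim1(Z_j\in J)k_0^{-1}\sum_i\|\Pi_0\rho_i\|_\infty^2$, with $i$ ranging over the evaluation units in the group of $j$. Using $\|\Pi_0\rho_i\|_\infty\le C$, Lemma 2(a) and (6),
$$E1_\Omega T_2^2\lesssim(\delta/n)\operatorname{av}\|\Pi_0\rho_i\|_\infty^2\lesssim(\delta/n)(Nr_0)^\alpha=o(\delta/n).$$

The term $T_3$ is where calibration at every scale is used. Since $\bar\nu_i\in\mathcal W_0$,
$$\langle\rho_i,\nu_i-\bar\nu_i\rangle=\langle\Pi_0\rho_i,\nu_i-\bar\nu_i\rangle+\sum_{l=1}^L\langle\Pi_l\rho_i,(\Pi_l-\Pi_{l-1})\nu_i\rangle+\langle\rho_i,(I-\Pi_L)\nu_i\rangle .$$
Bound each inner product by an $L_\infty$ norm times an $L_1$ norm. Lemmas 1–3 and (4) give
$$E1_\Omega|T_3|\lesssim\delta N^\alpha\Big(r_0^{\alpha+\beta}+\sum_{l=0}^Lr_l^\alpha u_l^\kappa\Big)+\delta n^{-2/3}.$$
Successive terms of the sum have ratio $2^{\alpha/d-\kappa}<1$. So the sum is at most $Cr_0^\alpha u_0^\kappa\le Cr_0^{\alpha+\beta}$. By (5), $T_3$ is of the order claimed in the theorem.

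Finally, remove the conditioning. The set $\mathcal E$ is independent of the data, $|\mathcal E|/n\to1$ in probability, and $\operatorname{var}f\le C\delta$. Hence $\operatorname{av}f(O_i)-\mathbb P_nf=o_P(\sqrt{\delta/n})$. ∎

## S5 Proof of the upper bounds in Theorems 1 & 3

*Theorem 1(a).* Apply Theorem 2 with $\delta=1$ to each entry in (1), after rescaling $g$ by a constant. Since $(\alpha+\beta)/D>1/2$, the remainders are $o_P(n^{-1/2})$. By Assumption 5,
$$\hat\psi-\psi=\mathbb P_n\varphi_P^*+o_P(n^{-1/2})$$
uniformly over $\mathcal P$. Here $\varphi_P^*$ is $\varphi_P$ with each ratio $g/\pi$ replaced by the corresponding $\omega^*$. It is bounded and centered, so the uniform root-$n$ rate follows.

Now let $P^{(n)}\to P$ in total variation, with instrument densities $\pi^{(n)}$ and $\pi$. Under $P^{(n)}$, the function $\omega^*$ is the $L_2(\pi^{(n)}dz)$ projection of $g/\pi^{(n)}$ onto $\mathcal W_L$. So for each $x$,
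$$\|\omega^*-g/\pi^{(n)}\|_2\le M\|(I-\Pi_L)(g/\pi^{(n)})\|_2\le M\|(I-\Pi_L)(g/\pi)\|_2+C\|\pi^{(n)}-\pi\|_2 .$$
The first term is bounded and tends to zero for each $x$. Its mean square therefore tends to zero under $P$, and hence under $P^{(n)}$.

For the second term, let $p^{(n)}$ and $p$ be densities of $X$ with respect to a common measure. Then
$$p^{(n)}|\pi^{(n)}-\pi|\le|p^{(n)}\pi^{(n)}-p\pi|+M|p^{(n)}-p|,$$
and the right side integrates to $o(1)$. Thus $E_{P^{(n)}}\|\varphi^*_{P^{(n)}}-\varphi_{P^{(n)}}\|^2\to0$. Both functions are centered, so $\hat\psi$ is efficient. ∎

*Upper bound in Theorem 3(a).* Let $J$ be centered at $t_0$ with length $\delta=n^{-1/(2s+3)}$. With $y=(t-t_0)/\delta$, take
$$w(t)=\delta^{-1}(1-4y^2)_+,\qquad h(t)=(1,y,\dots,y^{\lceil s\rceil-1})^\top .$$
The bounds on the density of $T$ keep the eigenvalues of $Q$ away from zero and infinity. By Taylor's theorem, the first coordinate of $\psi$ is within $C\delta^s$ of $\gamma(t_0)$.

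The derivatives in (1) are supported on $J$ and bounded by $C\delta^{-2}$. Condition (4) holds; for $\kappa=1$ this is because the bounded conditional density of $T$ makes $\lambda$ and $\mu$ Lipschitz in $z$.

The hypothesis says that $n^{-(\alpha+\beta)/D}$ and $(n\delta)^{-(\alpha+\beta)/d}$ are both polynomially smaller than $(n\delta)^{-1/2}=n^{-(s+1)/(2s+3)}$. By Theorem 2, each entry in (1) is estimated with error $O_P(\delta^{-2}\sqrt{\delta/n})=O_P(\delta^s)$. The same then holds for $\psi$. ∎

## S6 Proof of the lower bounds in Theorems 1 & 3

*A family of latent threshold models.* Let $X$ be uniform. Let $T$ be independent of $X$, with mass $1/4$ at each of $\pm\infty$ and density $1/2$ on $\mathcal T$, so that $\lambda=1/4+z/2$.

Take any conditional density $\pi$ on $\mathcal T$, and any smooth $\mu$ with $\mu(x,0)=0$ and $|\partial_z\mu|\le1/2$. Set $Y^0=0$ and $Y^1\in\{-1,1\}$, with $E(Y^1\mid X,T)=2\partial_z\mu(X,T)$ for finite $T$ and zero otherwise. Draw $Z$ from $\pi$, independently of these variables given $X$.

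Then Assumption 1 holds and the outcome regression is $\mu$. The LIV curve is $\gamma=2m'$, where $m(z)=\int\mu(x,z)\,dx$. Let $P_0$ be the law with $\pi=1$ and $\mu=0$. The likelihood ratio of $O$ with respect to $P_0$ is
$$\pi+Y\pi\mu/\lambda. \tag{15}$$

*The perturbations.* Choose a smooth function $\chi$ with $|\chi|\le1$, supported in a closed interval of length less than $1/4$ inside $(0,1)$, as follows.

- For Theorem 1, fix $\chi$ with $\int(wh)'\chi\ne0$, and put $\delta=1$. Such a $\chi$ exists because $wh$ is Lipschitz and not constant.
- For Theorem 3, take $\chi(z)=\chi_0\{(z-t_0)/\delta\}$, where $\chi_0$ has compact support, $\chi_0'(0)\neq0$ and $\delta\to0$.

Let $1/r$ be a large even integer. For a small constant $c$, put
$$a=cr^\alpha,\qquad b=cr^\beta,\qquad u=r^{\beta/\kappa}.$$
For Theorem 3(b), set $\delta=r^{(\alpha+\beta)/(s+1)}$. In both theorems $ab\le c^2\delta^\kappa$.

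Let $B\not\equiv0$ be smooth, supported inside the unit cube, odd about its center, and bounded by 1. Let $S$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}S(z-j)^2=1$. Divide $[0,1]^d$ into cubes of side $r$, and label half of them even and half odd.

An index $\iota$ consists of a cube, with lower corner $x_\iota$, and an integer $j$ of the same parity for which $I_j=[(j-1)u,(j+1)u)$ meets the support of $\chi$. Define
$$B_\iota(x,z)=B\{(x-x_\iota)/r\}\,S(z/u-j).$$
Let $z^+=z+1/2$ modulo 1. The *cell* of $\iota$ is its cube times $I_j\cup I_j^+$. For small $r$ the cells are disjoint. Each has $P_0$-probability $4r^D$, and there are at most $Cr^{-d}\max(1,\delta/u)$ of them. Staggering by parity ensures that
$$\chi(z)\sum_\iota\int B_\iota(x,z)^2\,dx=\tfrac12\|B\|_2^2\,\chi(z). \tag{16}$$

Let the $\varepsilon_\iota$ be independent random signs. The *alternative* laws have
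$$\pi=1+\sum_\iota\varepsilon_\iota\xi_\iota,\qquad\mu=b\sum_\iota(\varepsilon_\iota B_\iota-aB_\iota^2\chi),$$
where $\xi_\iota=a\{(B_\iota\chi)(x,z)-(B_\iota\chi)(x,z^+)\}$. The shifted term makes $\pi$ integrate to one in $z$. The ratio (15) becomes $1+\sum_\iota\varepsilon_\iota(\xi_\iota+\zeta_\iota)$, with
$$\zeta_\iota=bYB_\iota(1-a^2B_\iota^2\chi^2)/\lambda .$$
Under $P_0$ conditioned on the cell, $\xi_\iota$ and $\zeta_\iota$ are centered and orthogonal. Their second moments are at most $Ca^2\min(1,\delta/u)$ and $Cb^2$ respectively.

The *null* laws keep, in each cell, only whichever of $\varepsilon_\iota\xi_\iota$ and $\varepsilon_\iota\zeta_\iota$ has the larger second moment. In that cell, either $\pi=1+\varepsilon_\iota\xi_\iota$ and $\mu=0$, or $\pi=1$ and $\mu=b\varepsilon_\iota B_\iota(1-a^2B_\iota^2\chi^2)$.

*Membership and separation.* For all these laws, $\pi-1$ has $H^\alpha$ norm at most $Cc$ in $x$, and $\mu$ has $H^\beta$ norm at most $Cc$ in $x$. The $H^\kappa$ norm of $\mu$ in $z$ is at most $C(bu^{-\kappa}+ab\delta^{-\kappa})\le Cc$, which also gives $|\partial_z\mu|\le1/2$. So Assumptions 1–4 hold for small $c$.

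For Theorem 1, Assumption 5 holds because $Q=\frac12\int whh^\top$. Also $\pi-1$ has $H^{\alpha\kappa/\beta}$ norm at most $Cau^{-\alpha\kappa/\beta}=Cc$ in $z$. If $\kappa\ge\beta$, then $u\ge r$ and $\pi$ is jointly $\alpha$-smooth, as claimed in Remark 2.

Because $B$ is odd, $m=0$ under every null. By (16), $m=-\frac12\|B\|_2^2\,ab\,\chi$ under every alternative. For Theorem 1, the two values of $\psi$ therefore differ by a fixed nonzero multiple of $r^{\alpha+\beta}$, by (1). For Theorem 3(b), the alternatives have
$$\gamma(t)=-c^2\|B\|_2^2\,\delta^s\chi_0'\{(t-t_0)/\delta\}.$$
This lies in $H^s(M)$, and $|\gamma(t_0)|\asymp\delta^s$.

*Distance between the mixtures.* Suppose $nr^D\le C$. First let the sample size be Poisson with mean $2n$. The cells are then independent, and the count $k$ in each cell is Poisson with mean $8nr^D$ under every law.

Fix a cell, and let $v_1\ge v_2$ be the two second moments. Suppose $\xi$ is the term kept by the null; the other case is symmetric. Given $k$, the mixtures have likelihood ratios
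$$\Lambda_1=\sum_{\mathcal S}\prod_{i\in\mathcal S}(\xi+\zeta)(O_i),\qquad\Lambda_0=\sum_{\mathcal S}\prod_{i\in\mathcal S}\xi(O_i),$$
where $\mathcal S$ ranges over the subsets of $\{1,\dots,k\}$ of even size.

For small $c$ we have $|\xi|+|\zeta|\le1/2$. Since $\Lambda_0$ is the average of $\prod_i\{1\pm\xi(O_i)\}$ over the two signs, $\Lambda_0\ge2^{-k}$. Terms with different $\mathcal S$ are orthogonal, so
$$E_0\{(\Lambda_1-\Lambda_0)^2\mid k\}=\sum_{\mathcal S}\{(v_1+v_2)^{|\mathcal S|}-v_1^{|\mathcal S|}\}\le2^{k+1}k\,v_1v_2\,1(k\ge2).$$
The squared Hellinger distance in the cell is at most $E_0\{(\Lambda_1-\Lambda_0)^2/\Lambda_0\}\le C(nr^D)^2v_1v_2$. Summing over cells bounds the total by
$$Cr^{-d}(\delta/u)(nr^D)^2a^2b^2=Cc^4\,n^2\delta\,r^{D+2(\alpha+\beta)}.$$

Choose $r$ so that $n^2\delta r^{D+2(\alpha+\beta)}\asymp1$, and take $c$ small. The total variation distance between the Poisson mixtures is then at most $1/4$. The Poisson sample has at least $n$ points with probability tending to one, so the distance between the mixtures for sample size $n$ is eventually at most $1/2$. Hence every estimator errs by at least half the separation, with probability at least $1/4$, under one of the laws.

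*Theorem 1(b).* Here $r\asymp n^{-2/\{D+2(\alpha+\beta)\}}$, and $nr^D\le C$ because $2(\alpha+\beta)\le D$. This proves (2).

Suppose $\hat\psi$ were efficient. Uniformly over the laws $P$ just constructed, $P\to P_0$ in total variation and $\varphi_P\to\varphi_{P_0}$ in the supremum norm. The function $\varphi_{P_0}$ depends only on $(Z,A,Y)$. That triple has the same law under $P$ and $P_0$, because each $\xi_\iota$ and $\zeta_\iota$ integrates to zero in $x$.

So $E_P\varphi_{P_0}=0$, and therefore $\mathbb P_n(\varphi_P-\varphi_{P_0})=o_P(n^{-1/2})$. The estimator $\hat\psi-\mathbb P_n\varphi_{P_0}$ would then have error $o_P(n^{-1/2})$ uniformly over these laws. This contradicts the bound just proved, whose exponent is at most $1/2$. ∎

*Theorem 3(b).* Here $n^2\delta^{2s+3}r^D\asymp1$ and $r^D=\delta^{(s+1)D/(\alpha+\beta)}$. The hypothesis is equivalent to $(s+1)D/(\alpha+\beta)>2s+3$. Hence $r^D\le\delta^{2s+3}$, and so $nr^D\le C$. The separation $\delta^s$ is the stated rate. ∎

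*Lower bound in Theorem 3(a).* Take $\delta=n^{-1/(2s+3)}$, and compare $P_0$ with the law given by $\pi=1$ and $\mu=c\delta^{s+1}\chi$. This law lies in $\mathcal P_s$ because $\kappa\le s+1$. By (15), its chi-squared divergence from $P_0$ is at most $Cc^2\delta^{2s+3}=Cc^2/n$. The two values of $\gamma(t_0)$ differ by $2c|\chi_0'(0)|\delta^s$, so the two-point bound gives the claim. Both laws have the same $\pi$, $\lambda$ and covariate distribution. ∎
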